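# RENTING A PATH AGAINST FEW DEVIATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the rent recoverable robust shortest path problem, a path is reserved for a fraction α of its uncertain costs. Arcs that were not reserved can later be bought at a surcharge β. We ask how well this problem can be approximated when only one arc may deviate from its nominal cost.

The answer is (1+β)/(1+αβ). Every larger factor can be achieved in polynomial time, and no smaller one unless P = NP. On acyclic graphs there is an approximation scheme. Both algorithms extend to any fixed number of deviations if the ratio between upper and lower arc costs is bounded by a constant. Without such a bound, the formula fails for nine deviations, β = 0 and small α, unless P = NP.

## 1. Introduction

A route often has to be booked before its costs are known. Bertsimas and Sim [3] model this with a cost interval for each arc and a budget Γ on the number of arcs that leave their lower bound. A path with the smallest worst-case cost, a *robust path*, can then be found in polynomial time. Recoverable robustness [12] additionally lets the planner revise the decision once the costs are revealed.

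Puhl [13] (see also the journal version [4]) proposed two recoverable models for shortest paths. The first limits the number of new arcs and has received much attention [9, 10]. We study the second, in which any change is possible but has a price.

**Definition 1.1** (Rent-RRSP [13]). We are given a directed graph G = (V, A), possibly with parallel arcs, vertices s ≠ t, and a set of scenarios S with arc costs $c^S\ge0$. Fix a rational *rental factor* 0 < α < 1 and a rational *inflation factor* β ≥ 0, and write a = 1−α and b = 1+β. For X ⊆ A let

$$C_\beta(X,S)=\alpha c^S(X)+\min_q\big[a\,c^S(q\cap X)+b\,c^S(q\setminus X)\big],\qquad C_\beta(X)=\max_S C_\beta(X,S),$$

where the *recovery path* q ranges over all (s,t)-paths. The task is to find an (s,t)-path p with minimal *total cost* $C_\beta(p)$. This minimum is denoted by OPT.

Paths are simple, whereas walks may repeat vertices and arcs. For *Γ-scenarios*, each arc e has an interval $[c_e,\overline c_e]$ and a deviation $d_e=\overline c_e-c_e$. Since $C_\beta(X,S)$ is monotone in the costs, we may identify a scenario with a set S of at most Γ arcs that are raised to their upper bounds. An instance is *κ-bounded* if $\overline c_e\le\kappa c_e$ for all e.

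For Γ-scenarios, Puhl shows that a robust path is a min{2+β, 1/α}-approximation, and we know of no better published guarantee. She also proves NP-hardness for α < 2/3 and 3α+β < 2. Her reduction needs a budget that grows with the instance, and it draws its hardness from the search for a worst scenario. For constant Γ that search is easy, because the scenarios can be enumerated. How much of the difficulty remains, in particular when a single arc deviates?

**One Deviation.** Let

$$\rho=\frac{1+\beta}{1+\alpha\beta}.$$

This number is strictly smaller than min{2+β, 1/α}. For Γ = 1 we give a (ρ+ε)-approximation for every ε > 0 (Theorem 3.6), and we show that no factor below ρ is possible unless P = NP (Theorem 2.1). If β = 0 or G is acyclic, we obtain a polynomial-time approximation scheme (Theorem 3.5). These cases are still strongly NP-hard (Theorem 2.2).

**Several Deviations.** The same algorithms work on κ-bounded instances for all fixed Γ and κ. Unless P = NP, no factor below ρ holds for all κ. The boundedness assumption cannot simply be dropped: for Γ = 9, β = 0 and α ≤ 1/45 there is no approximation scheme unless P = NP, although ρ = 1 (Theorem 2.3).

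**Methods.** The rented path has to lower the price of many recovery paths at once, and these may run through its arcs in any order. We first show that a constant number of recovery paths represents all others. This is a packing argument, in the spirit of the VC-dimension bounds for shortest paths in [1]. We then give up a small part of the savings, much as in Baker's shifting technique [2], so that the paths can be assembled by a dynamic program of constant width. Programs of this kind go back to Feldman and Ruhl [5], and Feldmann and Marx [6] derive them from bounds on the cutwidth.

Among the lower bounds, the use of disjoint paths follows Büsing's treatment of the first model [4]. The encoding in Theorem 2.3 is related to the ordered forbidden pairs of Kováč [11].

**Overview.** Section 2 contains the hardness results. Section 3 develops the approximation algorithms.

## 2. The Complexity of the Rent-RRSP with Few Deviations

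All reductions use the following device. A *link* of cost x consists of Γ+1 parallel arcs with interval [x, M], where M is specified in each proof. In every scenario, one of these arcs still costs x. A first stage path containing a link arc, however, has total cost at least αM.

**General Graphs.** With inflation it can pay to rent a detour through an arc that the recovery will need. Whether a simple path can make this detour is hard to decide.

**Theorem 2.1.** *Let β > 0, Γ ≥ 1 and r < ρ be fixed. Unless P = NP, the Rent-RRSP with Γ-scenarios has no polynomial-time r-approximation. This remains true on κ-bounded instances for a suitable constant κ. It also holds for two explicitly given scenarios.*

*Proof.* Given a digraph H and distinct vertices $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [7].

Put x = b/a and M = x/α, and let 0 ≤ δ ≤ 1. All arcs of H get the fixed cost 0. We add vertices s, t, u, v and

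- the arc $(s,s_1)$ of fixed cost x and the arc g = (u,v) of fixed cost 1,
- the arcs $(t_1,u)$, $(v,s_2)$ and $(t_2,t)$ of fixed cost 0,
- links (s,u) and (v,t) of cost δ.

Suppose the disjoint paths exist. They extend to a link-free (s,t)-path through g. In every scenario we can recover from this path along s, u, v, t. Hence

$$\mathrm{OPT}\le\alpha(x+1)+a+2b\delta=\alpha x+1+2b\delta .$$

Suppose they do not exist. A path with a link arc costs at least αM = x. A link-free path p starts with $(s,s_1)$ and avoids g. Every recovery path either uses $(s,s_1)$, at price ax = b, or uses g, at price b. So p costs at least αx + b = x.

Since x/(αx+1) = ρ, the gap exceeds r for sufficiently small δ > 0. The instance is (M/δ)-bounded.

For the last claim take δ = 0 and two scenarios. The first consists of the lower bounds. The second assigns M to the link arcs and 0 to all other arcs. Both estimates remain valid. □

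In [13], the two-scenario case is classified as weakly NP-complete. Our reduction uses only constant numbers, so for β > 0 this case is in fact strongly NP-hard.

**Acyclic Graphs.** The previous reduction needs cycles and inflation. Exact optimization is hard without either.

**Theorem 2.2.** *For all 0 < α < 1 and β ≥ 0, the Rent-RRSP with Γ = 1 is strongly NP-hard on acyclic graphs. It has no fully polynomial approximation scheme unless P = NP.*

*Proof.* We reduce from 3-Partition [8]. Given polynomially bounded positive integers $z_1,\dots,z_{3m}$ with sum σ = mB, we must decide whether they split into m groups of sum B. Put

$$K=bm\sigma/a,\qquad \Lambda=\alpha(6mK+\sigma+K)+b(m+1)\sigma,\qquad M=\Lambda/\alpha .$$

The graph begins with a path $s=v_0,\dots,v_m$. Its i-th arc $e_i$ has the interval $[0,\,K+bi\sigma/\alpha]$. Further vertices are $y_0=v_m,y_1,\dots,y_{3m}=t$.

For each group i and item k there is a separate arc $g_{ik}$ of fixed cost $z_k$. Two *connectors* of fixed cost K lead from $y_{k-1}$ to its tail and from its head to $y_k$. Finally, links join $v_{i-1},g_{i1},\dots,g_{i,3m},t$ in this order to a route $R_i$. The first link of $R_i$ has cost (m−i)σ and the others have cost 0. The graph is acyclic.

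The link-free paths correspond to the assignments of items to groups, and each has nominal cost 6mK+σ. Fix such a path, and let $\lambda_i$ be the sum of the items in group i. The recovery price of $R_i$ is

$$b(m-i+1)\sigma-(\alpha+\beta)\lambda_i\le aK .$$

Let $e_i$ be raised. Using $e_i$ or a connector costs at least aK, and a route $R_j$ with j < i costs at least b(m−i+1)σ. So $R_i$ is an optimal recovery. Including the rent, this scenario costs $\Lambda-(\alpha+\beta)\lambda_i$. In all other scenarios we can recover along $R_m$ and pay less than in the scenario $\{e_m\}$.

Thus the total cost is $\Lambda-(\alpha+\beta)\min_i\lambda_i$, while paths with a link arc cost at least Λ. We get OPT = Λ − (α+β)B for yes-instances, and at least α+β more for no-instances. All numbers are polynomially bounded, which proves both claims. □

**Larger Budgets.** Several large deviations allow a scenario to compare distant parts of the rented path. This is a second source of inapproximability.

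**Theorem 2.3.** *Let Γ = 9, β = 0 and α ≤ 1/45. Unless P = NP, the Rent-RRSP has no polynomial-time approximation with a factor below (3+22α)/(3+21α).*

*Proof.* Take a 3SAT formula with ν variables and m ≥ 2 clauses. Put k = 6νm, Δ = 6ν+2 and M = 5/α.

A *rail* has an entry vertex, an exit vertex and k layers of four disjoint arcs. The layers form groups of six, one group for each pair (clause r, variable h) in lexicographic order. The four arcs of a layer are labelled by a truth value and a flag.

We join the entry, the consecutive layers and the exit by arcs of fixed cost 0, according to three rules:

- The label stays constant within a group.
- The flag in group (r,h) tells whether the values in the groups (r,1), …, (r,h) already satisfy clause r.
- Group (r,ν) can only be left with the flag set.

A path through the rail is then a list of m assignments, of which the r-th satisfies clause r.

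We take two rails. Some layer arcs are *heavy*, depending on their truth value and the position of their layer in its group:

| | true | false |
|---|---|---|
| first rail | positions 1, 5 | positions 2, 6 |
| second rail | positions 2, 4 | positions 1, 3 |

Heavy arcs have the interval [0,5], and the other layer arcs have [0,4].

Consider one path in each rail. A *conflict* is a pair of heavy arcs on these paths, in layer i of the first rail and layer j of the second, with i = j or i = j+Δ. There is no conflict with i = j exactly if the two lists agree. There is none with i = j+Δ exactly if, for all r < m, the r-th assignment of the second list equals the (r+1)-st of the first. Hence a conflict-free pair exists if and only if the formula is satisfiable.

Three arcs of fixed cost 4 join s, the first rail, the second rail and t in series. We add vertices $u_0,\dots,u_k$ and $v_0,\dots,v_k$, and two *selectors* $(s,u_0)$ and $(s,v_0)$ with interval [0,1].

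Links of cost 0 lead from $u_{i-1}$ to the tails of layer i of the first rail, from its heads to $u_i$, and from $u_k$ to t. The $v_i$ are attached to the second rail and to t in the same way. Wherever the indices exist, there are also links

$$(v_l,u_l),\ (u_{l+\Delta},v_l)\ \text{ of cost }1,\qquad (u_l,v_l),\ (v_l,u_{l+\Delta})\ \text{ of cost }2 .$$

Paths with a link arc cost at least 5. Every other (s,t)-path p traverses both rails and has nominal cost 12.

*1. Observation:* If p has no conflict, then $C_0(p)\le3+21\alpha$.

*Proof:* If some rail has no completely raised layer, the recovery costs at most 1. The total is then at most 1+57α ≤ 3+21α.

Otherwise the scenario raises layer i of the first rail, layer j of the second, and at most one more arc. We can get around both layers with one link between the rails:

- if i < j, with $(v_i,u_i)$;
- if i > j+Δ, with $(u_{j+\Delta},v_j)$;
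- if j < i ≤ j+Δ, with $(u_j,v_j)$;
- if j ≤ i < j+Δ, with $(v_l,u_{l+\Delta})$ for l = max{0, i−Δ}.

The last two routes start with different selectors. So the recovery costs at most 2, unless i ∈ {j, j+Δ} and the extra arc is a selector. With a recovery of at most 2, the total is at most 2+27α ≤ 3+21α. In the exceptional case the recovery costs at most 3 and the rent is at most (12+9)α. △

*2. Observation:* If p has a conflict, then $C_0(p)\ge3+22\alpha$.

*Proof:* Raise the two layers of the conflict. Also raise $(s,v_0)$ if i = j, and $(s,u_0)$ if i = j+Δ. The rent is 22α.

Call a vertex of a rail *early* if it precedes the raised arcs of that rail; this includes $u_l$ for l < i and $v_l$ for l < j. Early vertices get potential 1 on the rail with the raised selector and 0 on the other rail. The vertex s gets potential 0, and all remaining vertices get potential 3.

Raised layer arcs and arcs of fixed cost 4 have recovery price at least 4a ≥ 3. Every link from an early vertex to a non-early one has cost 2 and starts at potential 1. Links between early vertices of different rails cost at least 1. Hence no arc increases the potential by more than its price, and the recovery costs at least 3. △

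So OPT ≤ 3+21α if the formula is satisfiable, and OPT ≥ 3+22α otherwise. □

## 3. The Approximation Algorithm

**Inflation.** Ignoring the inflation loses at most the factor that appeared in Theorem 2.1.

**Lemma 3.1.** *Every (s,t)-path p satisfies $C_0(p)\le C_\beta(p)\le\rho\,C_0(p)$.*

*Proof.* The first inequality is clear. Fix S, and let q be an optimal recovery for β = 0. Write $x=c^S(p\setminus q)$, $y=c^S(q\setminus p)$ and $z=c^S(p\cap q)$. Then $C_0(p,S)=z+\alpha x+y$.

With inflation we can either keep p or switch to q. Therefore

$$C_\beta(p,S)\le z+\min\{x,\ \alpha x+by\}\le z+\frac{\alpha\beta x+(\alpha x+by)}{1+\alpha\beta}=z+\rho(\alpha x+y).\qquad\square$$

The case β = 0 has a useful property. Since $C_0(X,S)=\min_q[c^S(q)+\alpha c^S(X\setminus q)]$, the function $C_0$ is monotone in X. It is therefore enough to find a good walk and delete its cycles. We keep β general below, in order to cover acyclic graphs as well.

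**Preprocessing.** Fix Γ ≥ 1 and a rational 0 < ε ≤ 1, and set

$$\eta=\frac{\varepsilon\alpha a}{38\,\Gamma b^2},\qquad \xi=\frac{\alpha\eta^2}{3},\qquad \gamma=\frac{36\,\Gamma b^2\eta}{a}.$$

Compute $R=\min_p\max_S c^S(p)$ as in [3]. The rent gives OPT ≥ αR, and keeping a robust path gives OPT ≤ R. If R = 0 we are done. Otherwise we scale the costs so that R = 1. Let $p^*$ be an optimal path. Then

$$\alpha\le\mathrm{OPT}\le1\qquad\text{and}\qquad c(p^*)\le1/\alpha .$$

Delete all arcs with $c_e>1/\alpha$. They lie neither on $p^*$ nor on its optimal recovery paths, which have nominal cost at most 1. So OPT is unchanged and no path becomes cheaper.

Next subdivide each arc into ⌈1/(αη)⌉ arcs of equal nominal cost, and put its deviation on the first of them. This gives an equivalent instance with $c_e\le\eta$ for all e. Let n be its number of vertices. If the original instance was κ-bounded, then $p^*$ has at most κ/(αη) arcs with $d_e>\eta$. This is all we will use of κ-boundedness.

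For X ⊆ A let $w_X(e)=ac_e$ if e ∈ X, and $w_X(e)=bc_e$ otherwise. Write $w^*=w_{p^*}$. Let $D_F(X)$ be the (s,t)-distance in G−F under $w_X$. For F ⊆ S define

$$h_X(S,F)=\alpha\,d(F\cap X)+d((S\setminus F)\cap X)+b\,d((S\setminus F)\setminus X).$$

Recovering along q costs $\alpha c(X)+w_X(q)+h_X(S,S\setminus q)$ in total, and $h_X(S,F)$ does not increase when F grows. Consequently

$$C_\beta(X,S)=\alpha c(X)+\min_{F\subseteq S}\big[D_F(X)+h_X(S,F)\big].\tag{1}$$

The cost of a walk is counted with multiplicities. Where a walk takes the place of X, we mean its set of arcs.

**Sketches.** We describe all distances $D_F(p^*)$ approximately by a constant number of vertices, arcs and numbers.

**Definition 3.2** (Sketch). A *sketch* consists of a number $L_0$ and *requests* $(u_j,v_j,F_j,L_j,\ell_j)$ for j = 1, …, N. Here $u_j,v_j\in V$, the set $F_j\subseteq A$ has at most Γ arcs, and all numbers are multiples of ξ in [0, 1+1/(αa)].

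An (s,t)-walk W *meets* the sketch if $c(W)\le L_0$ and, for each j, there is a $(u_j,v_j)$-walk $W_j$ in $G-F_j$ with $c(W_j)\le L_j$ and $w_W(W_j)\le\ell_j$.

Request j is *exposed* to an arc e if $G-F_j$ contains a $(u_j,v_j)$-walk through e of nominal cost at most $L_j$.

For F ⊆ A, give the arcs of G−F the lengths $bc_e$. Add a *shortcut* $(u_j,v_j)$ of length $\ell_j$ for every request that is exposed to no arc of F. The *estimate* $E_F$ is the (s,t)-distance in this graph.

Exposure and estimates can be computed from the sketch by shortest path computations. If request j is exposed to no arc of F, then $W_j$ avoids F. Hence

$$D_F(W)\le E_F\quad\text{whenever $W$ meets the sketch.}\tag{2}$$

A *piece* is a pair (P,F) with |F| ≤ Γ, where P is a nonempty $w^*$-shortest path between its ends in G−F and $w^*(P)\le1$.

Pieces $(P_1,F_1),\dots,(P_N,F_N)$ *induce* a sketch as follows. Put $P_0=p^*$, and let $u_j,v_j$ be the ends of $P_j$. Obtain $L_j$ by rounding $c(P_j)+\xi$ up to a multiple of ξ, and $\ell_j$ by rounding up $w^*(P_j)+2\xi$.

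**Lemma 3.3.** *There are at most $N_0=\sum_{T=1}^{\lfloor1/(\alpha\eta)\rfloor}T(\alpha\eta)^{-T}$ pieces whose induced sketch satisfies*

$$E_F\le D_F(p^*)+\gamma\qquad\text{for all $F$ with } |F|\le\Gamma \text{ and } D_F(p^*)\le1 .$$

*Proof.* Let $\mu(e)=c_e$ for $e\in p^*$, and μ(e) = 0 otherwise. Then μ(A) ≤ 1/α, and every arc satisfies

$$a\mu(e)\le w^*(e)\le bc_e\le w^*(e)+b\mu(e).\tag{3}$$

For each F as in the lemma, fix a $w^*$-shortest (s,t)-path $q_F$ in G−F. Starting at s, cut $q_F$ into *blocks*, closing a block as soon as its μ-weight reaches η. This gives blocks $B_1,\dots,B_T$ with weights in [η, 2η), followed by a remainder of weight less than η. We have T ≤ 1/(αη).

If T ≥ 1, the *box* of F is $B_1\times\dots\times B_T\subseteq A^T$. Under the product of the weights μ, the box has weight at least $\eta^T$, while $A^T$ has weight at most $\alpha^{-T}$.

For each T choose a maximal family of sets F with T blocks and pairwise disjoint boxes. It has at most $(\alpha\eta)^{-T}$ members, which we call *representatives*. Our pieces are the pairs (B,F′), where F′ is a representative and B is a block of $q_{F'}$. There are at most $N_0$ of them.

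*1. Observation:* Let F′ be a representative and e an arc. The blocks of $q_{F'}$ whose requests are exposed to e have total μ-weight at most 10bη/a.

*Proof:* With fewer than two such blocks this is clear. Otherwise let $P_i$ be the first and $P_j$ the last, and let Q be the part of $q_{F'}$ strictly between them.

Splicing the two exposing walks at e gives a $(u_i,v_j)$-walk in G−F′ of nominal cost at most $L_i+L_j$. As $q_{F'}$ is a shortest path in G−F′, inequality (3) yields

$$w^*(P_i)+w^*(Q)+w^*(P_j)\le b(L_i+L_j)\le w^*(P_i)+w^*(P_j)+4b\eta+4b\xi .$$

So $w^*(Q)\le6b\eta$ and μ(Q) ≤ 6bη/a. The two end blocks add at most 4η. △

Now fix F and write $q=q_F$. If q has no block, then $E_F\le bc(q)\le D_F(p^*)+b\eta$.

Otherwise, by maximality, the box of F shares a tuple $(g_1,\dots,g_T)$ with the box of some representative F′. Write $q'=q_{F'}$ and let $x_l$ be the tail of $g_l$. For 1 ≤ l < T, let $I_l$ and $J_l$ be the subpaths of q and q′ from $x_l$ to $x_{l+1}$.

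Call l *good* if $I_l$ avoids F′ and $J_l$ avoids F, and *bad* otherwise. At most 2Γ indices are bad. For good l we have $w^*(J_l)\le w^*(I_l)$, because $J_l$ is a shortest path in G−F′. Replacing $I_l$ by $J_l$ for all good l therefore turns q into a walk Q′ in G−F with $w^*(Q')\le D_F(p^*)$.

If 1 < l < T and both l−1 and l are good, then the l-th block of q′ is a subpath of $J_{l-1}J_l$. We call this block *inner*. At most 2+4Γ blocks of q′ are not inner.

In Q′, replace every inner block that is exposed to no arc of F by its shortcut. The remaining arcs of Q′ have the following μ-weights:

- at most 5η for the parts before $x_1$ and after $x_T$;
- at most 8Γη for the paths $I_l$ with bad l;
- at most (4+8Γ)η for parts of blocks of q′ that are not inner;
- at most 10Γbη/a for exposed blocks, by the observation.

The sum is at most 35Γbη/a. By (3), paying $bc_e$ instead of $w^*(e)$ on these arcs adds at most 35Γb²η/a. Each shortcut exceeds the $w^*$-length of its block by at most 3ξ, which adds at most 3ξT ≤ η. Thus $E_F\le D_F(p^*)+\gamma$. □

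**Meeting a Sketch.** The next step finds a walk together with recovery walks that share enough of its arcs.

**Lemma 3.4.** *For fixed N there is a polynomial algorithm that takes a sketch with N requests and a set Z ⊆ A, and either fails or returns an (s,t)-walk in G−Z that meets the sketch. It does not fail if the sketch is induced by pieces and $p^*$ avoids Z.*

*Proof.* Set

$$H=\Big\lceil\frac{5\Gamma(N+1)b}{\alpha a\xi}\Big\rceil,\qquad M=2(N+1)+4NH .$$

We use colours 0, …, N. Colour 0 may use the arcs outside Z, and colour j ≥ 1 the arcs outside $F_j$. A *strand* (j,x,y) stands for an (x,y)-walk of colour j.

A *state* is a multiset of at most M strands together with some counters. Each colour j has a nominal counter, bounded by $L_j$. Each colour j ≥ 1 also has a price counter, bounded by $\ell_j$. There are two moves.

- *Insert.* Choose an arc e = (x,y) and a nonempty set J of colours that may use it. For each j ∈ J, add the strand (j,x,y) and increase the nominal counter of j by $c_e$. For each j ∈ J∖{0}, increase the price counter by $ac_e$ if 0 ∈ J, and by $bc_e$ otherwise. All increments are rounded up to multiples of ξ/n.
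- *Join.* Replace (j,x,y) and (j,y,z) by (j,x,z).

There are polynomially many states and moves. Starting from the empty state with zero counters, we search for a state whose strands are exactly (0,s,t) and the $(j,u_j,v_j)$.

A sequence of moves reaching such a state defines walks $W,W_1,\dots,W_N$. No strand is ever discarded, so every arc charged at $ac_e$ lies on W. Hence W avoids Z and meets the sketch.

Now assume that the sketch is induced by pieces $(P_j,F_j)$ and that $P_0=p^*$ avoids Z. We construct a successful sequence of moves.

A *token* is a pair (k,e) with 0 ≤ k ≤ N and $e\in P_k$. It *crosses* a vertex set that contains exactly one end of e. For j ≥ 1, let $\pi_j(v)$ be the minimum of 1 and the $w^*$-distance from $u_j$ to v in $G-F_j$. A level θ ∈ [0,1) is *thin* for j if at most H tokens cross $\{v:\pi_j(v)\le\theta\}$.

*1. Observation:* The levels that are not thin for j have measure at most aξ/b.

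*Proof:* Along an arc $e\notin F_j$, the function $\pi_j$ increases by at most $w^*(e)$. Along an arc of $F_j$ it increases by at most 1. Every $P_k$ has $w^*(P_k)\le1/\alpha$, so the total increase along $P_k$ is at most 1/α+Γ. The total decrease exceeds the total increase by at most 1. Thus the total variation along $P_k$ is at most 5Γ/α.

The integral over θ of the number of crossing tokens equals the sum of these N+1 variations. Markov's inequality gives the claim. △

The arcs e = (x,y) of $P_j$ span pairwise disjoint intervals $[\pi_j(x),\pi_j(y))$ of length $w^*(e)$. From each interval that contains a thin level, choose one such level. Let $\Theta_j$ be the set of chosen levels, and put

$$\varphi_j(v)=|\{\theta\in\Theta_j:\theta<\pi_j(v)\}| .$$

Vertices with the same vector $\varphi=(\varphi_1,\dots,\varphi_N)$ form a *cell*. An arc with a chosen level joins two different cells. By the first observation,

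$$\text{the arcs of $P_j$ with both ends in one cell have total $w^*$-length at most } a\xi/b.\tag{4}$$

Process the cells in lexicographic order. For the current cell, first insert each arc of $P_0\cup\dots\cup P_N$ that runs between this cell and an earlier one, in either direction. Such an arc is inserted once, with $J=\{k:e\in P_k\}$. Then, for each k, insert the arcs of $P_k$ inside the cell in their order along $P_k$, with J = {k}. After each insertion, join all strands that are consecutive parts of the same $P_k$.

*2. Observation:* There are never more than M strands.

*Proof:* Let z be the vector of the current cell. Let U be the union of the earlier cells, and let U′ be U together with the current cell.

Both U and U′ are Boolean combinations of the 2N sets $\{\varphi_j\le z_j-1\}$ and $\{\varphi_j\le z_j\}$. Each of these sets is empty, equal to V, or of the form $\{\pi_j\le\theta\}$ with θ thin. So at most 2NH tokens cross U or U′.

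Consider a strand of colour k after the joins. Either it starts with the first arc of $P_k$, or it starts with an arc e whose predecessor e′ has not yet been inserted in colour k. In the second case, both ends of e lie in U′, and not both ends of e′ lie in U.

If neither (k,e) nor (k,e′) crossed U or U′, both arcs would lie inside the current cell. Then e′ would have been inserted before e. So one of the two tokens crosses, and we charge the strand to it.

Each token is charged at most twice. Hence at most N+1+4NH strands remain after the joins, and the next insertion adds at most N+1. △

It remains to check the counters. Each $P_k$ has fewer than n arcs, so rounding adds at most ξ to any counter. The nominal counters therefore stay below their bounds.

An arc $e\in P_j$ is charged exactly $w^*(e)$ before rounding, unless it belongs to $p^*$ and lies inside a cell. In that case it is charged $(b/a)w^*(e)$, and by (4) these charges total at most ξ. So the price counter of j is at most $w^*(P_j)+2\xi\le\ell_j$. □

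**The Scheme.** Sketches control the distances in (1). The deviation terms are controlled by a set Y of required arcs and a set Z of forbidden arcs. This is the only place where we need Γ = 1 or κ-boundedness.

---

**Algorithm 1** Sketch and Rent

*Input:* An instance that has Γ = 1 or is κ-bounded, and in which β = 0 or G is acyclic.

*Output:* A first stage path and a recovery strategy.

*1. Step:* Preprocess the instance.

*2. Step:* Enumerate all sketches with at most $N_0$ requests. For each of them, generate pairs (Y,Z) as follows.

- If Γ = 1, take for every multiple τ of ξ in [0,2]
$$Z=\{e:\min\{E_\emptyset+d_e,\ E_{\{e\}}+\alpha d_e\}>\tau+\gamma\},$$
$$Y=\{e:\min\{E_\emptyset+bd_e,\ E_{\{e\}}\}>\tau+\gamma\}.$$
- Otherwise, take every set Y of at most κ/(αη) arcs with $d_e>\eta$. Let Z consist of all other arcs with $d_e>\eta$.

*3. Step:* If β > 0, number the vertices topologically. For each y ∈ Y, with tail number i, add to Z all arcs other than y that lead from a number at most i to a number greater than i.

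*4. Step:* Apply Lemma 3.4 to each sketch with each of its sets Z. Extract an (s,t)-path from every walk found. Return a path p of least total cost among these.

*Recovery:* In scenario S, take a shortest path for the prices $ac^S_e$ on p and $bc^S_e$ elsewhere.

---

**Theorem 3.5.** *Fix α, β, Γ, κ and ε. Consider instances that have Γ = 1 or are κ-bounded, and assume that β = 0 or G is acyclic. Then Algorithm 1 runs in polynomial time and returns a path of total cost at most (1+ε)·OPT.*

*Proof.* Since $N_0$ is constant, there are polynomially many sketches and pairs (Y,Z). Each candidate path is evaluated by enumerating the scenarios. So the running time is polynomial, and it suffices to exhibit one good candidate.

Take the sketch from Lemma 3.3, and let τ be $\mathrm{OPT}-\alpha c(p^*)$ rounded up to a multiple of ξ. By (1), every scenario S has a subset F with

$$D_F(p^*)+h_{p^*}(S,F)\le\mathrm{OPT}-\alpha c(p^*)\le1 .$$

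Lemma 3.3 applies to this F. Hence

$$\min_{F\subseteq S}\big[E_F+h_{p^*}(S,F)\big]\le\tau+\gamma\qquad\text{for all }S.\tag{5}$$

Call X ⊆ A *admissible* if $\min_{F\subseteq S}[E_F+h_X(S,F)]\le\tau+\gamma+\Gamma b\eta$ for all S.

*1. Observation:* Step 2 generates a pair with $Y\subseteq p^*$ and $Z\cap p^*=\emptyset$ such that every X containing Y and avoiding Z is admissible.

*Proof:* Let Γ = 1 and use the above τ. For S = {e}, the expression $\min_F[E_F+h_X(S,F)]$ depends on X only through whether e ∈ X. If e ∈ X, it is the minimum in the definition of Z. If e ∉ X, it is the minimum in the definition of Y.

So (5) shows that $p^*$ contains Y and avoids Z. Every X with these two properties satisfies the required bound for all S = {e}. For S = ∅ the bound is (5) itself.

In the κ-bounded case, let Y be the set of arcs of $p^*$ with $d_e>\eta$. Any X containing Y and avoiding Z agrees with $p^*$ on all arcs with $d_e>\eta$. Therefore $h_X\le h_{p^*}+\Gamma b\eta$, and (5) gives the claim. △

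*2. Observation:* For this pair, Step 4 finds a walk W, and W is admissible.

*Proof:* Let β = 0. Lemma 3.4 returns a walk W that avoids Z. Since Y and Z are disjoint, W ∪ Y is admissible. For b = 1 the function $h_X$ is monotone in X, so W is admissible too.

Let β > 0, so that G is acyclic. For $y\in Y\subseteq p^*$, every (s,t)-walk crosses the topological cut after the tail of y exactly once. Hence $p^*$ also avoids the enlarged set Z, and Lemma 3.4 returns a walk W. This walk must contain every arc of Y, so it is admissible. △

From (1), (2) and admissibility we obtain

$$C_\beta(W)\le\alpha L_0+\tau+\gamma+\Gamma b\eta\le\mathrm{OPT}+3\xi+\gamma+\Gamma b\eta\le\mathrm{OPT}+\varepsilon\alpha\le(1+\varepsilon)\,\mathrm{OPT}.$$

If G is acyclic, W is a path. If β = 0, every path inside W costs at most $C_0(W)$. □

**Theorem 3.6.** *For all fixed α, β and ε > 0, the Rent-RRSP with Γ = 1 has a polynomial-time (ρ+ε)-approximation on arbitrary directed graphs. The same holds on κ-bounded instances for all fixed Γ and κ.*

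*Proof.* Run Algorithm 1 with inflation factor 0 and a rational accuracy ε′ ≤ min{1, ε/ρ}. Let p be its output, and use the true prices in the recovery. If p′ is optimal for the true β, then Lemma 3.1 gives

$$C_\beta(p)\le\rho\,C_0(p)\le\rho(1+\varepsilon')\,C_0(p')\le(\rho+\varepsilon)\,C_\beta(p').\qquad\square$$

By Theorem 2.1, the constant ρ cannot be lowered in either statement unless P = NP.

## 4. Conclusions

Assuming P ≠ NP, the approximation threshold of the Rent-RRSP with one deviating arc is exactly (1+β)/(1+αβ). It is approached by solving the problem almost optimally as if there were no inflation. The threshold exceeds 1 only when inflation and directed cycles are both present. The same factor is achievable for any fixed budget when the relative deviations are bounded.

The degree of our running time is very large, and a practical algorithm with the same guarantee would be of interest. For unbounded relative deviations and fixed Γ ≥ 2 we have not determined the threshold. Theorem 2.3 shows that it can exceed ρ at Γ = 9, and we do not know whether this already happens at Γ = 2.
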